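# Random Vectors, Generalized LSH and the Onset of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the inner products of $n$ random unit vectors in $\mathbb R^d$ can be hashed, with and without asymmetry. For $n=d^s$, the least $\alpha$ of a binary Generalized $\alpha$-LSH converges to a step function of $s>1$ that jumps at $s=3,5,7,\dots$. Between polynomial and exponential $n$ it is asymptotic to $2\log n/\log(d/\log n)$. The least $\alpha$ of a binary $\alpha$-ALSH instead rises from the Davie–Reeds constant to Grothendieck's constant. Asymmetry starts to help at $n=d^{3+o(1)}$.

**Keywords:** LSH, Asymmetry, Random Gram Matrices, Grothendieck's Constant

## 1 Introduction

A similarity that is the average of a random clustering can be estimated from short strings [2]. Neyshabur, Makarychev and Srebro [16] allow the average to be shifted and multiplied by a factor $\alpha$, at the cost of strings longer by a factor $\alpha^2$. They show that two different hash functions can achieve a much smaller $\alpha$ than one, even if the symmetric scheme may ignore self-similarities. Their example is a specially designed matrix with a very negative eigenvalue.

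In this paper we ask how many *typical* points it takes before asymmetry helps, and how much it then gains. The similarity is the inner product of $n$ random unit vectors in $\mathbb R^d$. Section 2 defines the hashing problems. Sections 3 and 4 study the constants $A_\ell,B_\ell,C_\ell$ that appear in the answer.

Our main result (Theorems 1 and 2 in section 5) gives the following asymptotic values of the best $\alpha$ for binary hashes as $d\to\infty$. Here $K_G$ is Grothendieck's constant.

| Number of points | Generalized LSH | ALSH, free diagonal | ALSH |
|---|---|---|---|
| $d\ll n\ll d^3/\log d$ | $\pi/2$ | $\pi/2$ | $1.6769\ldots$ |
| $d^3\ll n\ll d^5/\log d$ | $3.785\ldots$ | in $[1.713,K_G]$ | in $[1.713,K_G]$ |
| $d^\ell\ll n\ll d^{\ell+1}/\log d$ | $A_\ell$ | $C_\ell$ | $B_\ell$ |
| $\log d\ll\log n\ll d$ | $2\log n/\log(d/\log n)$ | $K_G$ | $K_G$ |
| $d\ll\log n$ | $d$ | $K_G$ | $K_G$ |

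The closest earlier result is in the appendix of [16]. It gives a symmetric scheme with constant $\alpha$ when $d$ is at least of order $n\log^2n$, and $\alpha=O(\log n)$ in general, following [3]. We find that $d=n^{\Omega(1)}$ suffices for constant $\alpha$, and is necessary if $d\to\infty$. Without the shift, the worst case over all sets of unit vectors is the Grothendieck constant of the complete graph. This is $\Theta(\log n)$ [1], and was recently shown to be $(1+o(1))\log n$ [20]. Asymmetric schemes for two independent samples have been studied as local models of random quantum correlations, mainly for $n$ proportional to $d$ [7,8]. We obtain the exact limits for that model between consecutive powers of $d$. A similar staircase, where $d^\ell$ samples detect polynomials of degree $\ell$, is known in kernel regression [6].

## 2 Hashing Random Vectors

Throughout, $n\to\infty$ and $d=d(n)\ge3$. The points $x_1,\dots,x_n$ are independent and uniform on $S^{d-1}$, and $Z_{pq}=\langle x_p,x_q\rangle$. Limits and $o(1)$ terms that depend on the points are in probability, and $a\ll b$ means $a/b\to0$. We write $J$ for the all-ones matrix, $\|\cdot\|$ for the operator norm, and $W^{\circ j}$ for an entrywise power. Logarithms are natural.

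### 2.1 Three Hashing Problems

For maps $h,h'$ from $[n]$ to an alphabet, let $\kappa_{h,h'}(p,q)$ be $1$ if $h(p)=h'(q)$ and $-1$ otherwise. We seek $\alpha>0$, reals $\theta,\gamma$, and a distribution on pairs $(h,h')$ with
$$\alpha\,\mathbb E\,\kappa_{h,h'}=Z+\theta J+\gamma I .$$
The distribution may depend on the points. For a binary alphabet, $\kappa_{h,h'}=uv^\top$ with $u,v\in\{\pm1\}^n$. We denote the infimum of $\alpha$ by:

- $\alpha_k(Z)$, if $h=h'$ and the alphabet has size $2\le k\le\infty$. This is the **Generalized $\alpha$-LSH** of [16].
- $\hat\rho_2(Z)$, if the alphabet is binary and $\gamma=0$. This is the **$\alpha$-ALSH** of [16].
- $\hat\rho_g(Z)$, if the alphabet is binary and $\gamma$ is free. This differs from $\alpha_2$ only in allowing $h\ne h'$.

Giving the clusters independent random signs shows that $\alpha_2/2\le\alpha_k\le\alpha_2$.

The max-norm $\|W\|_{\max}$ is the minimum, over factorizations $W=UV^\top$, of the product of the largest row norms of $U$ and $V$. Grothendieck's inequality in dual form says that for every $W$ there are random sign vectors $u,v$ with
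$$W=K_G\|W\|_{\max}\,\mathbb E\,uv^\top. \tag{1}$$
Hence $\hat\rho_g\le\hat\rho_2\le K_G$. Also $K_G\le K_R=\pi/(2\sinh^{-1}1)<1.783$ [13].

### 2.2 Spherical Harmonics

We use the following standard facts. Let $Y_j:S^{d-1}\to\mathbb R^{D_j}$ list an orthonormal basis of the spherical harmonics of degree $j$, with $Y_0=1$ and $Y_1(x)=\sqrt d\,x$. The dimensions $D_j$ increase with $j$, and $N_\ell=\sum_{j\le\ell}D_j$ satisfies
$$\binom{\ell+d-2}{\ell}\le D_\ell\le N_\ell\le\binom{\ell+d}{\ell}. \tag{2}$$
We have $\langle Y_j(x),Y_j(y)\rangle=D_jL_j(\langle x,y\rangle)$, where
$$L_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j \tag{3}$$
and $\xi$ is a coordinate of a uniform point of $S^{d-2}$.

Let $X$ be $\sqrt d$ times a coordinate of a uniform point of $S^{d-1}$. Its density is proportional to $(1-t^2/d)^{(d-3)/2}$ on $[-\sqrt d,\sqrt d]$. Its orthonormal polynomials $q_j(t)=\sqrt{D_j}\,L_j(t/\sqrt d)$ satisfy $q_1(t)=t$ and
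$$tq_j=\omega_{j+1}q_{j+1}+\omega_jq_{j-1},\qquad \omega_j^2=\frac{d\,j(j+d-3)}{(2j+d-2)(2j+d-4)}. \tag{4}$$

## 3 Generalized LSH and Polynomials

Let $G$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. Maximizing over nonzero polynomials $P$ of degree at most $\ell$, define
$$A_\ell=\max_P\left(\frac{\mathbb E[G\,P(G)]}{\mathbb E|P(G)|}\right)^2 .$$
Define $A_\ell(d)$ in the same way with $X$ in place of $G$. For fixed $\ell$, dominated convergence on a finite-dimensional space gives $A_\ell(d)\to A_\ell$ as $d\to\infty$.

By the Hahn–Banach theorem there is a function $F$ with $|F|\le1$ and
$$\mathbb E[F(X)P(X)]=A_\ell(d)^{-1/2}\,\mathbb E[XP(X)]\qquad(\deg P\le\ell), \tag{5}$$
and likewise for $G$. Thus $F$ is bounded, but polynomials of degree $\ell$ cannot tell it from a linear function. It will be our rounding function.

**Claim 1.** *For odd $\ell$ we have $A_\ell=A_{\ell+1}<A_{\ell+2}$. Moreover $A_1=\pi/2$ and*
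$$A_3=\frac\pi2\Big(\frac{1-s}{s}\Big)^2=3.785\ldots,$$
*where $s=0.39179\ldots$ solves $(1-s)e^{-s/2}=\frac12$.*

*Proof.* Replacing $P$ by its odd part keeps $\mathbb E[GP]$ and does not increase $\mathbb E|P|$. This gives $A_\ell=A_{\ell+1}$ and $A_1=\pi/2$.

Suppose that $A_\ell=A_{\ell+2}=b^{-2}$ with $b>0$. Take an extremal $P$ of degree at most $\ell$ with $\mathbb E[GP]>0$, and the Gaussian $F$ of (5) for degree $\ell+2$. Then $\mathbb E[FP]=\mathbb E|P|$, so $F=\operatorname{sign}P$ almost everywhere. The function $F(t)-bt$ can change sign only at zeros of $P$ and at $\pm1/b$. So a polynomial of degree at most $\ell+2$ has the same sign pattern. But $F(t)-bt$ is orthogonal to all such polynomials, a contradiction.

Finally let $P(t)=t(t^2-s)$ and $F=\operatorname{sign}P$. Integration gives
$$\mathbb E[F(G)(G^3-3G)]=\sqrt{2/\pi}\,\big(1-2(1-s)e^{-s/2}\big)=0,$$
$$b:=\mathbb E[F(G)G]=\sqrt{2/\pi}\,(2e^{-s/2}-1)=\sqrt{2/\pi}\,\frac{s}{1-s}.$$
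Hence $b\,\mathbb E[G\tilde P]=\mathbb E[F\tilde P]\le\mathbb E|\tilde P|$ for every $\tilde P$ of degree at most three, with equality for $P$. ∎

For large degree, squares are nearly extremal. The next construction is familiar from bounds for spherical codes [11]. Put
$$\Lambda(m,d)=\frac{4dm(m+d)}{(2m+d)^2}.$$

**Claim 2.** *As $m\to\infty$, uniformly in $d$, there is a polynomial $Q$ of degree $m$ with*
$$\mathbb E\,Q(X)^2=1,\qquad \mathbb E[XQ(X)^2]=(1+o(1))\sqrt{\Lambda(m,d)},\qquad \mathbb E\,Q(X)^4\le\min\{m9^m,N_m\}.$$

*Proof.* Let $s=\lfloor\sqrt m\rfloor$ and $Q=s^{-1/2}\sum_{j=m-s+1}^mq_j$. By (4),
$$\mathbb E[XQ^2]=\frac2s\sum_{j=m-s+2}^m\omega_j=(1+o(1))\sqrt{\Lambda(m,d)}.$$
Since $q_j^2\le D_j$ on the support of $X$, we have $Q^2\le N_m$ there, so $\mathbb EQ^4\le N_m$.

Let $H$ be the homogeneous harmonic polynomial of degree $j$ that equals $q_j(\sqrt d\langle e,x\rangle)$ on the sphere, for a unit vector $e$. Its Gaussian $L^p$ norm is $\|R^j\|_p\|q_j\|_p$, where $R$ is the length of a Gaussian vector. Gaussian hypercontractivity, $\|H\|_4\le3^{j/2}\|H\|_2$, therefore gives $\|q_j\|_4\le3^{j/2}$. Hence $\mathbb EQ^4\le s^29^m$. ∎

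**Claim 3.** *If $\ell\to\infty$ and $\ell\ll d$, then $A_\ell(d)=(2+o(1))\ell$. In particular $A_\ell=(2+o(1))\ell$.*

*Proof.* The lower bound follows from Claim 2 with $m=\lfloor\ell/2\rfloor$ and $P=Q^2$. For the upper bound we prove a restricted range inequality of the type in [14].

Let $\deg P\le\ell$ and $a=\sqrt{2\ell}$. The function
$$H(z)=(1-z^2)\,z^\ell\,P\big(\tfrac a2(z+z^{-1})\big)\,e^{-a^2(1+z^2)/4}$$
is entire. For $t=a\cos\vartheta$ we have $|H(e^{\mathrm i\vartheta})|=2|\sin\vartheta|\,|P(t)|e^{-t^2/2}$. Cauchy's formula at $z=\pm e^{-s}$, $s>0$, gives for $y=\pm a\cosh s$
$$|P(y)|e^{-y^2/2}\le\frac{2\,e^{-\ell(\frac12\sinh2s-s)}}{\pi a(1-e^{-s})^2}\int_{-a}^a|P(t)|e^{-t^2/2}dt .$$
Fix $\varepsilon>0$. Integrating, we get $c>0$ such that for all large $\ell$
$$\int_{|y|>(1+\varepsilon)a}|yP(y)|e^{-y^2/2}dy\le e^{-c\ell}\int_{-a}^a|P(t)|e^{-t^2/2}dt .$$
The weight $(1-t^2/d)^{(d-3)/2}$ is at most $e^{3/2}e^{-t^2/2}$ on its support, and at least $e^{-t^2/2-O(\ell^2/d)}$ on $[-a,a]$. As $\ell^2/d\ll\ell$, it follows that $|\mathbb E[XP]|\le((1+\varepsilon)a+o(1))\,\mathbb E|P|$.

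For the last assertion, let $d$ grow sufficiently fast with $\ell$. ∎

## 4 Asymmetry

For $f,g:\mathbb R^r\to[-1,1]$, let $a_j(f,g)=\langle\Pi_jf,\Pi_jg\rangle$, where $\Pi_j$ projects Gaussian $L^2$ onto the Hermite polynomials of degree $j$. Then $\sum_j|a_j|\le1$. Put
$$a_*=\sum_{j\ge2}a_j=\langle f,g\rangle-a_0-a_1.$$
Draw a standard Gaussian $r\times d$ matrix $\mathbf G$, and then independent signs $u_p,v_q$ with means $f(\mathbf Gx_p)$ and $g(\mathbf Gx_q)$. For any unit vectors $x_p,x_q$, Mehler's formula gives
$$\mathbb E\,u_pv_q=\sum_ja_j(f,g)\langle x_p,x_q\rangle^j. \tag{6}$$
The full sequences $(a_j)$ are known to determine $K_G$ [17,15,9]. We will need their truncations.

Let $\mathcal K_\ell$ be the closed convex hull of the vectors $(a_1,\dots,a_\ell,a_*)$, over all $r,f,g$. It is compact. Define
$$\frac1{B_\ell}=\max\{b:(b,0,\dots,0,0)\in\mathcal K_\ell\},\qquad \frac1{C_\ell}=\max\{b:(b,0,\dots,0,c)\in\mathcal K_\ell\text{ for some }c\}.$$
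Both sequences are nondecreasing. We will see in Lemma 6 that $C_\ell\le B_\ell\le K_G$.

**Claim 4.** *We have $C_1=C_2=\pi/2$ and $B_1=B_2=K_{DR}$. Here $K_{DR}=1/(4\varphi(c)^2)=1.6769\ldots$ is the Davie–Reeds constant, and $c=0.2557\ldots$ solves $4\varphi(c)^2=4\Phi(-c)-1$.*

*Proof.* Always $a_1\le2/\pi$, with equality and $a_2=0$ for $f=g=\operatorname{sign}$. This gives $C_1$ and $C_2$.

For $B_1$ we follow the computation of Davie and Reeds [4] (see [10]), with an extra term caused by the shift. Let $\lambda=2c\varphi(c)=0.197\ldots$. We show that
$$(1-\lambda)a_1-\lambda a_*=a_1+\lambda a_0-\lambda\langle f,g\rangle\le(1-\lambda)\,4\varphi(c)^2, \tag{7}$$
which implies $B_1\ge K_{DR}$.

By bilinearity we may take $f,g$ sign-valued. Let $U=(f+g)/2$, $p=\Pr[U\ne0]$ and $\delta=\mathbb EU$. Then $\langle f,g\rangle=2p-1$, $a_0\le\delta^2$ and $a_1\le\|\Pi_1U\|_2^2$. Among sets of a given measure, half-spaces have the largest first moment. So, with $\iota=\varphi\circ\Phi^{-1}$,
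$$\|\Pi_1U\|_2\le y(\delta):=\iota\big(\tfrac{p+\delta}2\big)+\iota\big(\tfrac{p-\delta}2\big).$$
Since $\iota''=-1/\iota$, the even function $y$ is concave and satisfies $y''\le-1/y\le-1/y(0)$. Thus $y(\delta)^2\le y(0)y(\delta)\le y(0)^2-\delta^2/2$.

Write $p=2\Phi(-z)$ with $0\le z\le\infty$. As $\lambda<1/2$, the left side of (7) is at most
$$w(z)=4\varphi(z)^2-\lambda(4\Phi(-z)-1).$$
We have $w'(z)=4\varphi(z)(\lambda-2z\varphi(z))$, so the maximum is at $c$ or at $\infty$. Since $w(c)=0.478\ldots>\lambda=w(\infty)$, this proves (7).

Conversely, let $U(t)=\operatorname{sign}(t)1_{|t|>c}$. Let $V$ be odd, sign-valued on $[-c,c]$ and zero elsewhere, with $\mathbb E[GV(G)]=0$. For $f=U+V$ and $g=U-V$ we get $a_0=a_2=0$ and $a_1=4\varphi(c)^2=\langle f,g\rangle$. So $a_*=0$ and $B_2\le K_{DR}$. ∎

Both sequences jump at $\ell=3$. Saha et al. [18] prove $2a_1-a_3\le11/(3\pi)$ for odd sign-valued $f,g$. Taking odd parts and averaging extends this to all pairs, so $C_3\ge6\pi/11=1.713\ldots$.

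The next claim is a truncated form of [9, Lemma 2.1].

**Claim 5.** $\displaystyle\frac1{C_\ell}\le\frac1{K_G}+\frac{1+\log(\ell+1)}{\ell+1}$.

*Proof.* Let $W$ be a matrix for which the maximum of $\sum W_{pq}\langle y_p,y'_q\rangle$ over unit vectors is $1$, and let OPT be the maximum over signs. For optimal vectors put $w_j=\sum W_{pq}\langle y_p,y'_q\rangle^j$. Then $w_1=1$, and tensor powers show that $|w_j|\le1$.

For $0<s<1$, apply (6) to the odd parts of $f,g$ and to unit vectors with inner products $s\langle y_p,y_q'\rangle$. This gives
$$\mathrm{OPT}\ge\sum_{j\le\ell,\ j\text{ odd}}a_js^jw_j-s^{\ell+1}.$$
The inequality extends to $\mathcal K_\ell$, so $\mathrm{OPT}\ge s/C_\ell-s^{\ell+1}$. The infimum of OPT over $W$ is $1/K_G$. Now take $s=1-\frac{\log(\ell+1)}{\ell+1}$. ∎

## 5 Random Matrices, Generalized LSH and ALSH

### 5.1 Tight Bounds

We can now state the main results.

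**Theorem 1.**

1. *If $\ell$ is a fixed odd number and $d^\ell\ll n\ll d^{\ell+2}/\log d$, then $\alpha_2(Z)\to A_\ell$.*
2. *If $\log d\ll\log n\ll d$, then for every alphabet size $k$*
$$\alpha_k(Z)=(2+o(1))\frac{\log n}{\log(d/\log n)}.$$
3. *For every $k$, if $\log n=\Theta(d)$ then $\alpha_k(Z)=\Theta(d)$ with probability tending to one. If $\log n\gg d$ then $\alpha_k(Z)=(1+o(1))d$.*

**Theorem 2.**

1. *If $\ell\ge1$ is fixed and $d^\ell\ll n\ll d^{\ell+1}$, then $\hat\rho_2(Z)\to B_\ell$ and $\hat\rho_g(Z)\to C_\ell$.*
2. *If $d\ll n\ll d^3$, then $\hat\rho_2(Z)\to K_{DR}$ and $\hat\rho_g(Z)\to\pi/2$.*
3. *If $d\to\infty$ and $\log n\gg\log d$, then both quantities tend to $K_G$.*

We draw three conclusions. First, the onset of asymmetry is at $n=d^{3+o(1)}$. For $d\ll n\ll d^3/\log d$, one binary hash function is asymptotically as good as two. For $n\gg d^3$ and $d\to\infty$, a symmetric binary scheme needs more than twice the $\alpha$ of an asymmetric one. No larger alphabet closes the gap, because $A_3/2>1.89>K_G$.

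Second, the Davie–Reeds constant was introduced as a lower bound on $K_G$, and is now known not to be tight [10]. Theorem 2 shows that it is the exact cost of hashing a random Gram matrix, diagonal included, throughout $d\ll n\ll d^3$.

Third, a random Gram matrix of superpolynomial size is asymptotically a worst case for the max-norm relaxation of binary co-clustering.

We do not determine the behavior inside the windows where the jumps occur, or the constant when $\log n=\Theta(d)$. For $k>2$, the step heights in Theorem 1(1) are determined only up to a factor of two.

### 5.2 Proofs

Lemmas 1–3 construct the symmetric schemes, Lemmas 4–6 give the lower bounds, and Lemma 7 constructs the asymmetric schemes. We begin with a use of Krivine's sine transform [13] to cancel small errors exactly.

**Lemma 1.** *If $R\neq0$ is symmetric with zero diagonal, there is a random sign vector $u$ with $\mathbb E\,uu^\top=I-R/(K_R\|R\|)$.*

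*Proof.* Let $c=\sinh^{-1}1$ and $V=-cR/\|R\|$. Since $\|V^{\circ j}\|\le c^j$, the matrix $(\sin V_{pq})$ has norm at most $\sinh c=1$. So $I+(\sin V_{pq})$ is a correlation matrix. The signs of a Gaussian vector with this covariance have off-diagonal correlations $\frac2\pi V_{pq}$. ∎

Let $\tau^2=10\log n/(d-1)$. By the standard bound on spherical caps, a coordinate of a uniform point of $S^{d-1}$ or $S^{d-2}$ exceeds $\tau$ in absolute value with probability at most $2n^{-5}$.

**Lemma 2.** *Let $r:[-1,1]\to[-1,1]$ satisfy $|r(t)|\le\eta$ for $|t|\le\tau$, where $\eta>0$. Then*
$$\nu(r):=\mathbb E\max_p\sum_{q\ne p}r(Z_{pq})^2\le2n\,\mathbb E\,r(Z_{12})^2+\eta^2\log n+n^{-2}.$$

*Proof.* The event that some off-diagonal $|Z_{pq}|$ exceeds $\tau$ has probability at most $n^{-3}$, and so contributes at most $n^{-2}$. Let $S_p$ be the sum in row $p$ over the terms with $|Z_{pq}|\le\tau$. Given $x_p$, its terms are independent and lie in $[0,\eta^2]$. Hence
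$$\mathbb E\,e^{S_p/\eta^2}\le\exp\big(2n\,\mathbb E\,r(Z_{12})^2/\eta^2\big).$$
Now use $\mathbb E\max_pS_p\le\eta^2\log\sum_p\mathbb E\,e^{S_p/\eta^2}$. ∎

**Lemma 3.** *Let $\ell=\ell(n)\geq 1$ satisfy $n\log n\ll D_{\ell+1}$ and $(2\tau^2)^{\ell+1}\log^2n\to0$. Then $\alpha_2(Z)\le(1+o(1))A_\ell(d)$.*

*Proof.* Write $A=A_\ell(d)$. The function in (5) has an expansion $F=A^{-1/2}q_1+\sum_{j>\ell}c_jq_j$ with $\sum c_j^2\le1$. As in [5], choose a uniform $z\in S^{d-1}$ and then independent signs $u_p$ with means $F(\sqrt d\langle z,x_p\rangle)$. For $p\ne q$,
$$\mathbb E\,u_pu_q=Z_{pq}/A+r(Z_{pq}),\qquad r=\sum_{j>\ell}c_j^2L_j .$$
Let $R$ have off-diagonal entries $r(Z_{pq})$ and zero diagonal. Mix this scheme with that of Lemma 1 in proportions $1:K_R\|R\|$. The error cancels, so $\alpha_2(Z)\le A(1+K_R\|R\|)$. It remains to show that $\mathbb E\|R\|\to0$.

Let $\psi=(c_jY_j/\sqrt{D_j})_{j>\ell}$ and $\lambda=1/D_{\ell+1}$. Then
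$$r(\langle x,y\rangle)=\langle\psi(x),\psi(y)\rangle,\qquad|\psi|\le1,\qquad\mathbb E\,\psi\psi^\top\preceq\lambda I .$$
In particular $\mathbb E\,r(Z_{12})^2\le\lambda$. By (3), Lemma 2 applies with $\eta=(2\tau^2)^{(\ell+1)/2}+2n^{-5}$. The hypotheses therefore give $\nu(r)\log n\to0$.

We now decouple, as is done for kernel matrices in [12]. Let $S$ be a uniform random subset of $[n]$, and let $R^S$ keep only the entries of $R$ in $S\times S^c$. Then $R=4\,\mathbb E_SR^S$. Given $S$ and $(x_q)_{q\notin S}$, the rows $w_p$ of $R^S$, $p\in S$, are independent. Their second moment matrices are dominated by $\lambda$ times the Gram matrix of $(\psi(x_q))_{q\notin S}$, which has norm at most $1+\|R\|$.

For independent positive semidefinite $n\times n$ matrices $T_p$, [19, Theorem 5.1] gives
$$\mathbb E\Big\|\sum T_p\Big\|\le2\Big\|\sum\mathbb ET_p\Big\|+O(\log n)\,\mathbb E\max_p\|T_p\|.$$
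Apply this conditionally with $T_p=w_pw_p^\top$ and then average. We obtain
$$(\mathbb E\|R\|)^2\le16\,\mathbb E\|R^S\|^2\le32n\lambda\,(1+\mathbb E\|R\|)+O(\nu(r)\log n).$$
Since $n\lambda\to0$, this forces $\mathbb E\|R\|\to0$. ∎

For the lower bounds we must handle arbitrary hash functions on the sample. Give each $u\in\mathbb R^n$ the empirical coefficients $\hat u_j=\frac1n\sum_pu_pY_j(x_p)$. Put
$$M_j=\frac1n\sum_pY_j(x_p)x_p^\top,\qquad z_j=\|M_j\|_F^2,\qquad e_j=|\hat{\mathbf 1}_j|^2.$$
If $\mathbb E\,uv^\top=\beta Z+\theta J+\gamma I$, then
$$\mathbb E\langle\hat u_j,\hat v_j\rangle=\beta z_j+\theta e_j+\gamma D_j/n. \tag{8}$$
By linearity the same holds for sums of matrices $uv^\top$.

Averaging over the sample, orthogonality gives
$$\mathbb Ez_j=\frac{D_j}n+\Big(1-\frac1n\Big)1_{j=1},\qquad\mathbb Ee_j=\frac{D_j}n+\Big(1-\frac1n\Big)1_{j=0}.$$
Also $e_0=1$ and $z_1-1=\|M_1-I/\sqrt d\|_F^2\ge0$. Hence
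$$\Delta_\ell:=\sum_{j\le\ell}\big(|z_j-1_{j=1}|+|e_j-1_{j=0}|\big)\quad\text{satisfies}\quad\mathbb E\Delta_\ell\le2N_\ell/n. \tag{9}$$
The error terms in the next three lemmas depend on the sample but not on the scheme.

**Lemma 4.** *If $m\to\infty$ and $N_{2m}\min\{m9^m,N_m\}\ll n$, then $\alpha_\infty(Z)\ge(1-o(1))\Lambda(m,d)$.*

*Proof.* Take a Generalized $\alpha$-LSH, and let $u^a\in\{0,1\}^n$ be the indicator of cluster $a$. Then
$$\mathbb E\sum_au^a(u^a)^\top=\beta Z+\theta J+\gamma I$$
with $\beta=1/(2\alpha)$ and some $\theta,\gamma$. This matrix is positive semidefinite and $n>d+1$, so $\gamma\ge0$. Its entries are nonnegative, and with probability tending to one some $Z_{pq}$ is negative, so $\theta\ge0$. Its diagonal gives $\beta+\theta+\gamma=1$. Put $r(u)^2=\sum_{j=2}^{2m}|\hat u_j|^2$. By (8),
$$\mathbb E\sum_a|\hat u^a_1|^2\ge\beta,\qquad\mathbb E\sum_ar(u^a)^2\le\Delta_{2m}+N_{2m}/n .$$

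Take $Q$ from Claim 2, and let $t=\mathbb E[XQ^2]$ and $\sigma^2=\mathbb EQ^4$. Expand $Q^2=1+tq_1+\sum_{j=2}^{2m}c_jq_j$, so that $t^2+\sum c_j^2\le\sigma^2$. For a nonnegative vector $u$ and a unit vector $e$ opposite to $\hat u_1$,
$$0\le\frac1n\sum_pu_p\,Q(\sqrt d\langle e,x_p\rangle)^2\le\hat u_0-t|\hat u_1|+\sigma r(u).$$
Let $\mu_a=\hat u^a_0$. Apply this inequality to $u^a$ if $\mu_a\le\frac12$, and to $\mathbf 1-u^a$ otherwise. The second case occurs for at most one cluster. We get
$$t|\hat u_1^a|\le\min\{\mu_a,1-\mu_a\}+\sigma r(u^a)+2\sigma\sqrt{\Delta_{2m}}\;1_{\mu_a>1/2}.$$
Since $\sum_a\min\{\mu_a,1-\mu_a\}^2\le\frac12$, Minkowski's inequality yields
$$t\sqrt\beta\le\tfrac1{\sqrt2}+3\sigma\sqrt{\Delta_{2m}+N_{2m}/n}.$$
The last term is $o(1)$ by (9) and Claim 2. Hence $\alpha\ge(1-o(1))t^2$. ∎

To get exact constants for fixed $\ell$, we replace hash functions on the sample by functions on Gaussian space. A function on the sphere is extended to $\mathbb R^d$ by $f(y)=f(y/|y|)$.

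**Lemma 5.** *Fix $\ell$, and let $d\to\infty$ and $n\gg d^\ell$.*

1. *There is a random $\varepsilon\to0$ with the following property. For all $u,v\in\{\pm1\}^n$ there are $f,g:S^{d-1}\to\{\pm1\}$ such that, for $j\le\ell$,*
$$|\hat u_j-\mathbb E fY_j|\le\varepsilon,\qquad|\hat v_j-\mathbb E gY_j|\le\varepsilon,\qquad\big|\tfrac1n\langle u,v\rangle-\mathbb Efg\big|\le\varepsilon .$$
2. *Uniformly over $f,g:S^{d-1}\to[-1,1]$ and $j\le\ell$, we have $a_j(f,g)=\langle\mathbb EfY_j,\mathbb EgY_j\rangle+o(1)$.*

*Proof.* Let $Y=(Y_0,\dots,Y_\ell)$, and put $\psi_{s,t}=(sY,tY,st)$ for $s,t\in\{\pm1\}$. By Lyapunov's convexity theorem, the vectors $\mathbb E\,\psi_{f(x),g(x)}(x)$ form a compact convex set. Its support function is $w\mapsto\mathbb E\Psi_w$, where $\Psi_w(x)=\max_{s,t}\langle w,\psi_{s,t}(x)\rangle$. So the distance from any vector $\frac1n\sum_p\psi_{u_p,v_p}(x_p)$ to this set is at most
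$$\varepsilon:=\sup_{|w|\le1}\Big(\frac1n\sum_p\Psi_w(x_p)-\mathbb E\Psi_w\Big).$$
Note that $(\Psi_w-\Psi_{w'})^2\le\sum_{s,t}\langle w-w',\psi_{s,t}\rangle^2$. With independent standard Gaussians $\xi$, symmetrization and then the Sudakov–Fernique inequality give
$$\mathbb E\varepsilon\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{|w|\le1}\sum_p\xi_p\Psi_w(x_p)\le\frac{\sqrt{2\pi}}n\,\mathbb E\Big|\sum_{p,s,t}\xi_{p,s,t}\,\psi_{s,t}(x_p)\Big|=O\big(\sqrt{N_\ell/n}\big).$$
This proves part 1.

For part 2, let $f_i$ be the spherical harmonic component of $f$ of degree $i$. The extension of $\sum_{i>\ell}f_i$ is orthogonal to all polynomials of degree at most $\ell$. For $i\le\ell$, the function $(|y|/\sqrt d)^if_i(y/|y|)$ is a homogeneous harmonic polynomial, so it lies in the range of $\Pi_i$. Its Gaussian $L^2$ distance from $f_i$ is at most $\|(|y|/\sqrt d)^i-1\|_2=o(1)$. Hence $\|\Pi_jf-f_j\|_2=o(1)$ for $j\le\ell$, and likewise for $g$. ∎

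**Lemma 6.** *Fix $\ell\geq1$, and let $d\to\infty$ and $n\gg d^\ell$. Then $C_\ell\le B_\ell\le K_G$ and*
$$\alpha_2(Z)\ge A_\ell-o(1),\qquad\hat\rho_2(Z)\ge B_\ell-o(1),\qquad\hat\rho_g(Z)\ge C_\ell-o(1).$$

*Proof.* Suppose that random sign vectors satisfy $\mathbb E\,uv^\top=\beta Z+\theta J+\gamma I$, with $\beta=1/\alpha$. By Lemma 5, $|\hat u_j|$ and $|\hat v_j|$ are at most $1+o(1)$. Let $K=\max\{\beta,|\theta|,|\gamma|\}$. Equations (8) and (9) for $j=0,1$ give $\beta,|\theta|\le1+o(1)(1+K)$. The diagonal gives $|\beta+\theta+\gamma|\le1$. Therefore $K\le3+o(1)$.

Assign to each $(u,v)$ the pair $(f,g)$ of Lemma 5, and let $\bar a_j$ be the average of $a_j(f,g)$. By (8), (9) and $\frac1n\mathbb E\langle u,v\rangle=\beta+\theta+\gamma$,
$$\bar a_0=\theta+o(1),\qquad(\bar a_1,\dots,\bar a_\ell,\bar a_*)=(\beta,0,\dots,0,\gamma)+o(1).$$
The vector on the left lies in the compact set $\mathcal K_\ell$. So $\beta\le1/C_\ell+o(1)$, and $\beta\le1/B_\ell+o(1)$ if $\gamma=0$. By (1) we can take $\beta=1/K_G$ and $\gamma=0$, so $B_\ell\le K_G$. The two asymmetric bounds follow.

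If $u=v$, use the pair $(f,f)$. Again $\bar a_1=\beta+o(1)$ and $\bar a_j=o(1)$ for $2\le j\le\ell$. Choose an odd $P$ of degree at most $\ell$ with $\mathbb E[GP]=1$ and $\mathbb E|P|=A_\ell^{-1/2}$. Write $\Pi_1f=\sqrt{a_1}\,\langle e,\cdot\rangle$ with $|e|=1$. Then
$$A_\ell^{-1/2}\ge\big\langle f,P(\langle e,\cdot\rangle)\big\rangle\ge\sqrt{a_1}-\|P\|_2\Big(\sum_{j=2}^\ell a_j\Big)^{1/2}.$$
Minkowski's inequality over the choice of $f$ gives $\sqrt\beta\le A_\ell^{-1/2}+o(1)$. ∎

**Lemma 7.** *If $\ell\geq1$ is fixed and $n\ll d^{\ell+1}$, then $\hat\rho_2(Z)\le B_\ell+o(1)$ and $\hat\rho_g(Z)\le C_\ell+o(1)$.*

*Proof.* Let $(b,0,\dots,0,c)\in\mathcal K_\ell$ with $b>0$. Given $\varepsilon>0$, fix a finite mixture of pairs $(f,g)$ whose averaged coefficients are within $\varepsilon$ of this vector in $\ell_1$. By (6), the resulting scheme satisfies $\mathbb E\,uv^\top=bZ+\bar a_0J+cI+W$, where
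$$W=(\bar a_1-b)Z+(\bar a_*-c)I+\sum_{j\ge2}\bar a_j(Z^{\circ j}-I).$$
Let $T$ be the part of the sum with $j>\ell$. The matrices $I$ and $Z^{\circ j}$ have max-norm one, so $\|W-T\|_{\max}\le2\varepsilon$.

The matrix $T$ has zero diagonal and $|T_{pq}|\le|Z_{pq}|^{\ell+1}$. Its max-norm is at most its largest row norm. This tends to zero by Lemma 2 with $r(t)=t^{\ell+1}$, since $\mathbb EZ_{12}^{2\ell+2}=O(d^{-\ell-1})$.

Mixing in the representation (1) of $-W$ cancels the error. We obtain $\alpha\le(1+2K_G\varepsilon+o(1))/b$, with $\gamma=0$ if $c=0$. Since $\varepsilon$ is arbitrary, both bounds follow. ∎

*Proof of Theorem 1.* For part 1, Lemma 6 gives the lower bound. Lemma 3 with degree $\ell+1$ gives the upper bound, as $A_{\ell+1}(d)\to A_{\ell+1}=A_\ell$.

For part 2, let $\ell_0=\log n/\log(d/\log n)$. Then $1\ll\ell_0\ll\log n\ll d$ and $\log(d/\ell_0)\sim\log(d/\log n)$. For fixed $c>0$ and $\ell=c\ell_0+O(1)$, (2) shows that $D_\ell$ and $N_\ell$ are both $n^{c+o(1)}$. Also $(2\tau^2)^\ell=n^{-c+o(1)}$ and $\ell\,9^\ell=n^{o(1)}$. If $c>1$, Lemma 3 and Claim 3 give $\alpha_2\le(2c+o(1))\ell_0$. If $c<1$, Lemma 4 with $m=\lfloor\ell/2\rfloor$ gives $\alpha_\infty\ge(2c-o(1))\ell_0$. Now let $c\to1$.

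For part 3, independent signs with means $\langle z,x_p\rangle$, for uniform $z$, show that always $\alpha_2\le d$. If $\log n=\Theta(d)$, apply Lemma 4 with $m=\lceil\mu d\rceil$, where $\mu>0$ is small enough that $\binom{2m+d}{d}^2\ll n$. If $\log n\gg d$, take $m=\mu d$ with an integer $\mu\to\infty$ such that $d\log\mu\ll\log n$. Then $N_{2m}=n^{o(1)}$ and $\Lambda(m,d)\sim d$. ∎

*Proof of Theorem 2.* Part 1 is Lemmas 6 and 7. Part 2 follows from Lemma 6 with $\ell=1$, Lemma 7 with $\ell=2$, and Claim 4. In part 3, Lemma 6 applies for every fixed $\ell$. Claim 5 gives $C_\ell\to K_G$, and (1) gives the matching upper bound. ∎

**Two Independent Samples.** The same proofs apply to the model of [7,8]. There the least $\alpha$ without a shift is the largest factor by which the matrix violates a correlation Bell inequality.

**Claim 6.** *Let $y_1,\dots,y_n$ be a second, independent sample, and let $Z'_{pq}=\langle x_p,y_q\rangle$. If $\ell\ge1$ is fixed and $d^\ell\ll n\ll d^{\ell+1}$, then the least $\alpha$ of a binary $\alpha$-ALSH for $Z'$ tends to $C_\ell$, with or without the shift.*

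*Proof.* The matrix $Z'$ is an off-diagonal block of the Gram matrix of $2n$ random points, so Lemma 7 gives the upper bound. Replacing $f,g$ by their odd parts in that proof makes $\bar a_0=0$ and removes the shift.

For the lower bound, let $\mathbb E\,uv^\top=\beta Z'+\theta J$, and let primes refer to the second sample. In place of (8) we have
$$\mathbb E\langle\hat u_j,\hat v'_j\rangle=\beta\langle M_j,M_j'\rangle+\theta\langle\hat{\mathbf 1}_j,\hat{\mathbf 1}'_j\rangle=\beta1_{j=1}+\theta1_{j=0}+o(1)(\beta+|\theta|)$$
for $j\le\ell$, by (9). Apply Lemma 5 to each sample separately, obtaining $f$ from $u$ and $g$ from $v$. As in Lemma 6, $\beta$ and $\theta$ are bounded and $(\bar a_1,\dots,\bar a_\ell)=(\beta,0,\dots,0)+o(1)$. Hence $\beta\le1/C_\ell+o(1)$. ∎
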